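# A Short Proof of the Dual-Regularized Riccati Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Sousa-Pinto and Orban [1], which solves dual-regularized linear-quadratic regulator (LQR) problems by a Riccati recursion. One substitution in the optimality conditions produces the recursion. One convexity inequality then identifies the cost-to-go functions and shows that their Hessians are positive semi-definite. The proof uses no Bellman equation and never expands a quadratic function. It allows singular regularization. The same substitution argument also justifies the parallel recursion, and the use of both recursions on indefinite data.

**Index Terms:** Optimal Control, Riccati Recursion, Dual Regularization

## I. Introduction

### A. Riccati Recursions in Optimal Control

Interior-point methods for discrete-time optimal control compute their search directions from LQR subproblems [2], which a Riccati recursion solves in time linear in the horizon $N$. Regularizing the multipliers adds a concave quadratic term to the Lagrangian of each subproblem.

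The key theorem of [1] (Theorem 4 there) extends the recursion to this setting. It states that the cost-to-go functions are convex quadratics, computed by an explicit backward pass, and that an explicit forward pass returns the optimal states, controls, and multipliers.

### B. Motivation

The proof in [1] is by dynamic programming. At each stage, it optimizes over the multiplier, the next state, and the control in turn, and expands the optimal value each time. This takes three preparatory lemmas, a corollary, and interchanges of maxima with minima. Further computations then establish semi-definiteness and recover the multipliers.

Most of this effort goes into optimal values, which the algorithm never evaluates. Their gradients are affine, and they are already present in the problem as the multipliers. It is enough to follow those.

### C. Contributions

We prove the full theorem, with the formulas of [1], in Section III. The proof has three steps:

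1. A single matrix identity shows that the required inverses exist (Lemma 1).
2. Substituting $y_{i+1}=P_{i+1}x_{i+1}+p_{i+1}$ turns the optimality conditions of a stage into the Riccati formulas (Lemma 2).
3. Convexity bounds the cost-to-go function $V_k$ on both sides:
$$0\le V_k(\xi+d)-V_k(\xi)-(P_k\xi+p_k)^Td\le d^TP_kd .$$

The last inequality yields the formula for $V_k$, the symmetry of $P_k$, and its semi-definiteness together. It replaces all the value computations and the Schur complement argument of [1].

The substitution is reversible and uses no definiteness. It therefore also replaces the rational-function argument of [1, Theorem 3] for indefinite data. Section IV treats the parallel recursion. The descent and inertia theorems of [1] are separate results, which we do not revisit.

### D. Related Work

Both of our tools are classical. Substituting an affine expression for the costate is the sweep method [3], and the interpretation of multipliers as subgradients of a value function belongs to convex duality [4]. Our contribution is to combine them into a complete proof in which no optimal value is computed.

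The closest precedent for Lemma 2 is the block substitution of Jallet et al. [5, Section III], for proximal problems with implicit dynamics and equality constraints. There, the gains are defined through a stagewise Karush-Kuhn-Tucker (KKT) system, and the quadratic form of the value function comes from a separate Schur complement lemma [5, Proposition 3]. Zhang et al. [6, Section 3.2] perform a similar backward elimination on a system without controls. Such eliminations give the formulas. The theorem also requires the inverses to exist, the $P_k$ to be semi-definite, and $P_k,p_k$ to represent $V_k$.

Sousa-Pinto [7] treats the more general case of trees and already allows singular regularization. That argument uses a well-posedness result, elimination identities for extended-real-valued quadratics, a semi-definiteness invariant based on matrix square roots, and a partial-minimization invariant [7, Lemma 1 and Propositions 1, 3, 4]. Linear terms are handled in a second pass. Our Lemma 1 uses the same kernel argument as [7, Lemma 1], but we need none of the value identities or contraction invariants.

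The combination rules of Section IV are due to Särkkä and García-Fernández [8], and their use with dual regularization is due to [1]. Reading such rules as the composition of two linear relations goes back to Redheffer's star product [9].

## II. Background

### A. Dual-Regularized LQR

Let $x_i,y_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The costs are
$$
\begin{aligned}
\ell_i(x,u)&=\tfrac12x^TQ_ix+x^TM_iu+\tfrac12u^TR_iu+q_i^Tx+r_i^Tu\qquad(0\le i<N),\\
\ell_N(x)&=\tfrac12x^TQ_Nx+q_N^Tx .
\end{aligned}
$$
For $0\le k\le N$, write $w=(u_k,x_{k+1},\dots,u_{N-1},x_N)$ and $y=(y_{k+1},\dots,y_N)$, and set
$$
\begin{aligned}
\mathcal R_k(x_k,w,y)=\ell_N(x_N)+\sum_{i=k}^{N-1}\Big(&\ell_i(x_i,u_i)-\tfrac12y_{i+1}^T\Delta_{i+1}y_{i+1}\\
&+y_{i+1}^T(A_ix_i+B_iu_i+c_{i+1}-x_{i+1})\Big).
\end{aligned}
$$

**Definition 1.** Let $\mathcal R=\mathcal R_0+y_0^T(c_0-x_0)-\tfrac12y_0^T\Delta_0y_0$. The dual-regularized LQR problem is
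$$
\max_{y_0,\dots,y_N}\ \inf_{x_0,u_0,\dots,x_N}\mathcal R ,\tag{1}
$$
where $Q_i,R_i,\Delta_i$ are symmetric and
$$
\begin{bmatrix}Q_i&M_i\\M_i^T&R_i\end{bmatrix}\succeq0,\qquad R_i\succ0,\qquad Q_N\succeq0,\qquad\Delta_i\succeq0 .\tag{2}
$$

The setting of [1] is the case $\Delta_i\succ0$. We write an infimum because the inner problem can be unbounded below. For example, this happens when $Q_N=0$ and $y_N\ne q_N$.

Differentiating in $y_{i+1}$, $u_i$, and $x_i$ shows that $\mathcal R$ is stationary exactly when, for $0\le i<N$,
$$x_{i+1}+\Delta_{i+1}y_{i+1}=A_ix_i+B_iu_i+c_{i+1},\tag{3a}$$
$$0=M_i^Tx_i+R_iu_i+r_i+B_i^Ty_{i+1},\tag{3b}$$
$$y_i=Q_ix_i+M_iu_i+q_i+A_i^Ty_{i+1},\tag{3c}$$
and the derivatives in $y_0$ and $x_N$ also vanish:
$$x_0+\Delta_0y_0=c_0,\qquad y_N=Q_Nx_N+q_N.\tag{4}$$

### B. Saddle Points

A saddle point of $f(a,b)$ is a pair $(a^*,b^*)$ with $f(a^*,b)\le f(a^*,b^*)\le f(a,b^*)$ for all $a,b$. Such a pair is optimal for $\max_b\inf_af$.

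A differentiable convex function lies above its tangent planes. Hence, if $f$ is differentiable, convex in $a$, and concave in $b$, its saddle points are exactly its stationary points. By (2), $\mathcal R$ and every $\mathcal R_k$ are jointly convex in the states and controls, and concave in the multipliers.

## III. Sequential Algorithm

Two lemmas contain all the algebra.

**Lemma 1.** Let $P,\Delta$ be symmetric, and let $F=I+\Delta P$. If $F$ is invertible, then $W=PF^{-1}$ is symmetric. If $P,\Delta\succeq0$, then $F$ is invertible and $W\succeq0$.

*Proof.* We have $F^TP=P+P\Delta P$. If $P,\Delta\succeq0$ and $Fx=0$, this gives $x^TPx+(Px)^T\Delta(Px)=0$, so $Px=0$ and $x=Fx=0$. Whenever $F$ is invertible, the same identity reads $F^TWF=P+P\Delta P$, which proves both claims about $W$. ∎

**Definition 2.** The backward pass of [1] sets $P_N=Q_N$, $p_N=q_N$, and, for $i=N-1,\dots,0$,
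$$
\begin{aligned}
W_{i+1}&=P_{i+1}(I+\Delta_{i+1}P_{i+1})^{-1}, & g_{i+1}&=p_{i+1}+W_{i+1}(c_{i+1}-\Delta_{i+1}p_{i+1}),\\
G_i&=R_i+B_i^TW_{i+1}B_i, &&\\
H_i&=M_i^T+B_i^TW_{i+1}A_i, & h_i&=r_i+B_i^Tg_{i+1},\\
K_i&=-G_i^{-1}H_i, & k_i&=-G_i^{-1}h_i,\\
P_i&=Q_i+A_i^TW_{i+1}A_i+H_i^TK_i, & p_i&=q_i+A_i^Tg_{i+1}+H_i^Tk_i .
\end{aligned}\tag{5}
$$

**Lemma 2.** Suppose that $P_{i+1}$ is symmetric, that the two inverses in stage $i$ of (5) exist, and that $y_{i+1}=P_{i+1}x_{i+1}+p_{i+1}$. Then the equations (3) of stage $i$ are equivalent to
$$x_{i+1}=(I+\Delta_{i+1}P_{i+1})^{-1}(A_ix_i+B_iu_i+c_{i+1}-\Delta_{i+1}p_{i+1}),\tag{6a}$$
$$u_i=K_ix_i+k_i,\tag{6b}$$
$$y_i=P_ix_i+p_i.\tag{6c}$$

*Proof.* Substituting for $y_{i+1}$ turns (3a) into (6a). When (6a) holds,
$$y_{i+1}=P_{i+1}x_{i+1}+p_{i+1}=W_{i+1}(A_ix_i+B_iu_i)+g_{i+1}.$$
Since $W_{i+1}$ is symmetric by Lemma 1, equations (3b) and (3c) then read
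$$
\begin{aligned}
0&=H_ix_i+G_iu_i+h_i,\\
y_i&=(Q_i+A_i^TW_{i+1}A_i)x_i+H_i^Tu_i+q_i+A_i^Tg_{i+1}.
\end{aligned}
$$
The first is (6b). Given (6b), the second is (6c). ∎

**Definition 3.** The cost-to-go from stage $k$ is
$$V_k(x_k)=\sup_y\ \inf_w\ \mathcal R_k(x_k,w,y).$$

The proof below shows that this value is attained at a saddle point, so it is the max-min of [1].

**Theorem 1** ([1, Theorem 4]). Under (2), the backward pass is well defined. For every $k\in\{0,\dots,N\}$, the matrix $P_k$ is symmetric and positive semi-definite, and
$$V_k(x)=\tfrac12x^TP_kx+p_k^Tx+V_k(0).\tag{7}$$
Moreover, (1) is optimal at the point determined by (6) for $0\le i<N$ and
$$x_0=(I+\Delta_0P_0)^{-1}(c_0-\Delta_0p_0),\qquad y_N=P_Nx_N+p_N.\tag{8}$$
This point is the only saddle point of $\mathcal R$.

*Proof.* The claims about $P_N$ and $V_N$ hold because $V_N=\ell_N$. Let $k<N$, and assume them for all larger indices. By Lemma 1, $W_{k+1}$ exists and is positive semi-definite. Thus $G_k\succeq R_k\succ0$, and stage $k$ of (5) is defined.

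Fix $\xi\in\mathbb R^n$. Starting from $x_k=\xi$, generate $w^*,y^*$ by (6) for $k\le i<N$, with $y_N=P_Nx_N+p_N$. This trajectory satisfies the terminal condition in (4) and, by Lemma 2, satisfies (3) for $k\le i<N$. So the gradients of $\mathcal R_k$ in $w$ and $y$ vanish at $(\xi,w^*,y^*)$. The gradient in $x_k$ is the right-hand side of (3c), which equals $P_k\xi+p_k$.

Let $v=\mathcal R_k(\xi,w^*,y^*)$. Concavity in $y$ and convexity in $(x_k,w)$ give, for all $y,w,d$,
$$
\mathcal R_k(\xi,w^*,y)\le v,\qquad
\mathcal R_k(\xi+d,w,y^*)\ge v+(P_k\xi+p_k)^Td .
$$
With $d=0$, these say that $(w^*,y^*)$ is a saddle point, so $V_k(\xi)=v$. The second inequality then yields
$$V_k(\xi+d)\ge V_k(\xi)+(P_k\xi+p_k)^Td .$$
This holds for all $\xi$ and $d$. Applying it also to the pair $(\xi+d,-d)$, we obtain
$$0\le V_k(\xi+d)-V_k(\xi)-(P_k\xi+p_k)^Td\le d^TP_kd.\tag{9}$$
The upper bound is $O(\lVert d\rVert^2)$, so $\nabla V_k(\xi)=P_k\xi+p_k$. Hence $P_k$ is the Hessian of $V_k$, and so is symmetric. It is positive semi-definite by (9), and integrating the gradient gives (7). This completes the induction.

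Finally, the saddle points of $\mathcal R$ are the solutions of (3) and (4). The terminal conditions in (4) and (8) coincide. Starting from that condition, Lemma 2 replaces (3) by the equivalent equations (6) for $i=N-1,\dots,0$, with each (6c) supplying the hypothesis for the next application. Given $y_0=P_0x_0+p_0$, the initial conditions in (4) and (8) are also equivalent, since $I+\Delta_0P_0$ is invertible by Lemma 1. Equations (6) and (8) determine exactly one point. ∎

Each pass visits every stage once, so the solution takes $O(N)$ time for fixed $n,m$.

**Corollary 1.** Drop (2), keeping $Q_i,R_i,\Delta_i$ symmetric. If the inverses in (5) and (8) exist, then the linear system (3), (4) has exactly one solution, given by (6) and (8).

*Proof.* By Lemma 1 and descending induction, each $P_i=Q_i+A_i^TW_{i+1}A_i-H_i^TG_i^{-1}H_i$ is symmetric. The equivalence of (3), (4) with (6), (8) used only this symmetry and the existence of the inverses. ∎

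In particular, the nonsingularity of the KKT matrix, which is a hypothesis of [1, Theorem 3], follows from the other hypotheses of that theorem.

## IV. Parallel Algorithm

The parallel recursion can also be read off the optimality conditions.

**Definition 4.** Let $E=(P,p,A,C,c)$, with $P,C$ symmetric. We say that $E$ *links* stages $i$ and $j$ of a trajectory if
$$y_i=Px_i+p+A^Ty_j,\qquad x_j+Cy_j=Ax_i+c.\tag{10}$$

Solving (3b) for $u_i$ and substituting in (3c) and (3a) shows that, when (3) holds, stages $i$ and $i+1$ are linked by
$$
\begin{aligned}
E_i=\big(&Q_i-M_iR_i^{-1}M_i^T,\ \ q_i-M_iR_i^{-1}r_i,\ \ A_i-B_iR_i^{-1}M_i^T,\\
&\Delta_{i+1}+B_iR_i^{-1}B_i^T,\ \ c_{i+1}-B_iR_i^{-1}r_i\big).
\end{aligned}
$$
With $x_{N+1}=y_{N+1}=0$, the terminal condition says that $E_N=(Q_N,q_N,0,0,0)$ links $N$ and $N+1$.

For two tuples $E_a,E_b$ such that $T=(I+C_aP_b)^{-1}$ exists, define $E_a\otimes E_b$ by the rules of [1], [8]:
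$$
\begin{aligned}
P&=P_a+A_a^TT^TP_bA_a, & p&=p_a+A_a^TT^T(p_b+P_bc_a),\\
A&=A_bTA_a, &&\\
C&=C_b+A_bTC_aA_b^T, & c&=c_b+A_bT(c_a-C_ap_b).
\end{aligned}\tag{11}
$$
Lemma 1, applied to $(P_b,C_a)$ and to $(C_a,P_b)$, shows that $T^TP_b$ and $TC_a$ are symmetric, and hence so are $P$ and $C$. If $P_a,C_a,P_b,C_b\succeq0$, it also shows that $T$ exists and that $P,C\succeq0$.

**Lemma 3.** If $E_a$ links $i$ and $j$, $E_b$ links $j$ and $k$, and $T$ exists, then $E_a\otimes E_b$ links $i$ and $k$.

*Proof.* Two of the four given equations are $x_j+C_ay_j=A_ax_i+c_a$ and $y_j=P_bx_j+p_b+A_b^Ty_k$. Substituting each into the other gives
$$
\begin{aligned}
x_j&=T\big(A_ax_i+c_a-C_a(p_b+A_b^Ty_k)\big),\\
y_j&=T^T\big(P_b(A_ax_i+c_a)+p_b+A_b^Ty_k\big).
\end{aligned}
$$
Inserting these in the other two equations gives (10) for stages $i$ and $k$, with the coefficients (11). ∎

**Theorem 2.** Under (2), every product of consecutive tuples $E_i$ is defined, however it is bracketed. For every $k$ and every bracketing,
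$$E_k\otimes\cdots\otimes E_N=(P_k,p_k,0,0,0).$$

*Proof.* The components $P$ and $C$ of each $E_i$ are positive semi-definite. For $P$ and $i<N$, this follows by evaluating the block quadratic form in (2) at $(x,-R_i^{-1}M_i^Tx)$. Products preserve this property, so they are all defined.

If the last three components of a right factor vanish, then so do those of the product. Hence the product in the statement has the form $(P,p,0,0,0)$.

Now take the trajectory from $x_k=\xi$ used in the proof of Theorem 1, for which $y_k=P_k\xi+p_k$. By Lemma 3, the product links its stages $k$ and $N+1$, so $y_k=P\xi+p$. Since $\xi$ is arbitrary, $(P,p)=(P_k,p_k)$. ∎

A reverse parallel scan [10] therefore computes all $P_k,p_k$ in $O(\log N)$ rounds. The gains then follow from (5), independently for each stage. Equations (6a) and (6b) make $x_{i+1}$ an affine function of $x_i$, so a forward scan composing these functions gives all the states from $x_0$. The controls and multipliers follow from (6b), (6c), and (8). For fixed $n,m$, the total parallel time is $O(\log N)$.

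In this section, definiteness served only to guarantee the inverses. The identity in Theorem 2 thus holds for arbitrary symmetric $Q_i,R_i,\Delta_i$ whenever both recursions are defined. Together with Corollary 1, this proves [1, Theorem 3].

## V. Conclusion

The dual-regularized Riccati theorem follows from one matrix identity, one substitution, and the inequality (9). This proof:

- handles the quadratic and linear terms together, without computing any optimal value;
- exhibits a saddle point directly, so no maximum is interchanged with a minimum;
- never inverts $\Delta_i$, and so includes standard LQR;
- separates the algebra from the convexity, so the indefinite case follows at once.
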